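\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[mathscr]{euscript}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\hT}{\mathscr{T}}
\newcommand{\hQ}{\mathscr{Q}}
\newcommand{\br}{\bar r}

\begin{document}

\title{Online EV Charging with a Supply Forecast:\\ Doubly Logarithmic Power Augmentation\\ Suffices and Is Nearly Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A charging station must serve electric vehicles (EVs) by their deadlines without knowing future arrivals. We ask how much extra power this takes when charging rates can be adjusted freely up to each EV's peak rate and all EVs share one time-varying power limit. Let $\Delta$ be the ratio of the largest to the smallest power limit. Assuming that the limit during an EV's stay is known when the EV arrives, we give a deterministic online algorithm that serves every offline feasible instance with $O(\log\log\Delta)$ times the power. Peak rates are not raised, and the bound does not depend on the arrivals, the demands, or the horizon. We also prove that a factor of $\Omega(\log\log\Delta/\log\log\log\Delta)$ is necessary, even if the whole supply is known in advance and the peak rates are raised by the same factor. With neither a forecast nor higher peak rates, the factor must grow polynomially in $\Delta$. The results are asymptotic, and the constant in the upper bound is large.
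\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{he} power available for charging electric vehicles (EVs) at a site changes over the day with local generation, building load, and the limits set by the utility. These quantities are often scheduled or forecast ahead of time. Individual EVs are much harder to predict. An operator who has promised to charge every EV before it leaves therefore needs spare capacity, and would like to know how much.

Much of the theory of online charging concerns cost or welfare~\cite{Tang,Winschermann,Bostandoost}. For feasibility, no online algorithm succeeds on all instances that can be served offline~\cite{Subramanian}. Chen, Kurniawan, Nakahira, Chen, and Low~\cite{sLLF} measured this gap by resource augmentation, allowing heterogeneous peak rates and a time-varying supply. They state two guarantees for their smoothed least-laxity-first (sLLF) algorithm, which uses no forecast. One raises only the power, and it requires bounded demands and separated arrivals. The other also raises the peak rates, which are partly fixed by the vehicles. Both guarantees grow linearly with the supply ratio $\Delta=P_{\max}/P_{\min}$.

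For a constant supply and equal peak rates, power augmentation is the problem of online machine minimization, studied by Phillips \emph{et al.}~\cite{Phillips}. With $m$ machines offline, Chen, Megow, and Schewior~\cite{CMS} obtained the factor $O(\log m)$, and Im \emph{et al.}~\cite{IMPS} obtained $O(\log\log m)$. The latter is the best published bound that we know; see also~\cite{Bidlingmaier}. An important fact in that setting is that a tight job can give up a constant fraction of its laxity at a constant cost in machines. This fails for a varying supply, where an EV may need all of its laxity to sit out a shortage. If the supply is known, the exponential potential of online load balancing~\cite{Aspnes} gives the factor $O(\log(T\Delta))$ over $T$ time slots, which grows with the horizon.

In this paper we determine the augmentation needed with a supply forecast, up to a factor of $O(\log\log\log\Delta)$. The forecast only has to reach the departure times of the EVs that have already arrived. \textbf{With such a forecast, $O(\log\log\Delta)$ times the power suffices on every offline feasible instance, with unchanged peak rates} (Theorem~\ref{thm:upper}). Conversely, \textbf{a factor of $\Omega(\log\log\Delta/\log\log\log\Delta)$ is necessary, even if the entire supply is known and the peak rates are augmented too} (Theorem~\ref{thm:lower}). In particular, the classical result that speed two meets all deadlines on identical machines~\cite{Phillips} has no analogue for a known varying supply. The forecast assumption cannot be dropped: without it, power augmentation needs a factor polynomial in $\Delta$ (Proposition~\ref{prop:blind}).

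Our algorithm, \emph{supply-weighted laxity} (SWL), measures laxity in units of supplied energy rather than time. A small part of this weighted laxity can be given up safely, whatever the supply. The algorithm uses that freedom to separate the EVs into pools that hardly interfere with each other. Valley filling within each pool then divides an EV's demand among the supply levels, and each level is served as a station with constant supply. For this last step we prove that a constant factor suffices (Proposition~\ref{prop:constant}).

Several tools are borrowed. The cut condition goes back to Horn~\cite{Horn}. Valley filling is standard in EV charging~\cite{Gan}, and we analyze it with the potential of~\cite{Aspnes}. Enlarging a set of slots to pay for lost laxity appears in~\cite{CMS,Bidlingmaier}, and our Lemma~\ref{lem:spread} is a weighted form of the enlargement in~\cite{Bidlingmaier}. The rule for constant supply combines the latest-arrival-first order of~\cite{CMS} with a monotonicity argument of Topkis~\cite{Topkis}. The layers of Lemma~\ref{lem:layers} were suggested by tree partitions of graphs~\cite{Ding} and by the iteration of Rubio de Francia~\cite{Rubio}. Shifted grids and stopping times are standard in dyadic analysis~\cite{Lerner}. The lower bound eliminates candidates in rounds, in the manner of~\cite{ANR}.

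Section~\ref{S:model} gives the model and the algorithm. Section~\ref{S:analysis} states the augmentation bounds, and Section~\ref{S:comparison} compares them with what is possible without a forecast. The longer proofs are in the Appendix.

\section{Model and Algorithm}\label{S:model}

\subsection{System Model}

We use the model of~\cite{sLLF}. Time consists of the slots $\hT=\{0,\dots,T\}$. For a function $f$ on slots and a set $A$ of slots, write $f(A)=\sum_{t\in A}f(t)$. We also write $[u]^+=\max(u,0)$.

There are finitely many EVs, numbered $1,2,\dots$ in order of arrival. EV $j$ is present during the interval of slots $I_j=[a_j,d_j)$. It has energy demand $e_j>0$ and peak rate $\br_j>0$. The station has supply $P(t)$, where $0<P_{\min}\le P(t)\le P_{\max}$, and we put $\Delta=P_{\max}/P_{\min}$. The charging rates must vanish outside $I_j$ and satisfy
\begin{equation}\label{eq:model}
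0\le r_j(t)\le\br_j,\qquad \sum_j r_j(t)\le P(t),\qquad r_j(I_j)=e_j .
\end{equation}

\begin{definition}[feasible instance]
An instance is \emph{offline feasible} if \eqref{eq:model} has a solution.
\end{definition}

All instances below are offline feasible. The \emph{laxity} of EV $j$ is its value on arrival, $\ell_j=|I_j|-e_j/\br_j\ge0$. Table~\ref{tab:notation} lists the main notation.

\begin{table}[htbp]
\centering
\caption{notation}\label{tab:notation}
\begin{tabular}{cl}
\hline
notation & description\\
\hline
$I_j,\ e_j,\ \br_j,\ \ell_j$ & stay, demand, peak rate, and laxity of EV $j$\\
$N,\ P_k,\ U_k$ & bound on the number of levels; supply and slots of level $k$\\
$M_j,\ w_j$ & weighted laxity and reserve of EV $j$\\
$R_j,\ E_j$ & slots of its minor levels; its excluded slots\\
$c_j,\ x_j$ & its reduced peak rates; its plan on $R_j$\\
$e_{j,k}$ & energy that it requests from level $k$\\
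\hline
\end{tabular}
\end{table}

\begin{lemma}[cut conditions]\label{lem:cut}
(a) Let $c_j:\hT\to[0,\infty)$ be given. Rates with $0\le r_j\le c_j$, $r_j(\hT)=e_j$, and $\sum_jr_j\le P$ exist if and only if
\[
\sum_j[e_j-c_j(\hT\setminus A)]^+\le P(A)\qquad\text{for all }A\subseteq\hT .
\]
(b) In an offline feasible instance, every $y:\hT\to[0,1]$ satisfies
\[
\sum_j\br_j[y(I_j)-\ell_j]^+\le\sum_tP(t)y(t).
\]
\end{lemma}

\begin{proof}
(a) Join a source to each EV with capacity $e_j$, each EV to each slot with capacity $c_j(t)$, and each slot to a sink with capacity $P(t)$. The cheapest cut whose source side contains exactly the slots $A$ has capacity $P(A)+\sum_j\min(e_j,c_j(\hT\setminus A))$. Apply the max-flow min-cut theorem.

(b) A feasible schedule has $\sum_{t\in I_j}(\br_j-r_j(t))=\br_j\ell_j$. Hence $\sum_ty(t)r_j(t)\ge\br_j[y(I_j)-\ell_j]^+$. Sum over $j$.
\end{proof}

We will use the fact that a finite family of intervals has a subfamily with the same union that covers each slot at most twice. Any minimal subfamily with that union has this property.

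\begin{lemma}[spreading]\label{lem:spread}
For any $\mu,\sigma:\hT\to[0,\infty)$ there is a function $z$ with $0\le z\le\mu$ and $z(\hT)\le2\sigma(\hT)$ such that $z(I)\ge\min(\mu(I),\sigma(I))$ for every interval $I$.
\end{lemma}

\begin{proof}
The function $\mu$ satisfies the interval constraints. Among the functions $0\le z\le\mu$ that satisfy them, minimize $z(\hT)$. Each slot with $z(t)>0$ then lies in an interval $I$ whose constraint is tight, so that $z(I)\le\sigma(I)$. Cover these slots at most twice by such intervals and sum.
\end{proof}

\subsection{Online Scheduling}

\begin{definition}[online algorithm]
An \emph{online algorithm} is given $P_{\min}$ and $P_{\max}$. It chooses the rates of slot $t$ deterministically from the supply up to slot $t$ and the data $(a_j,d_j,e_j,\br_j)$ of the EVs with $a_j\le t$.
\end{definition}

\begin{definition}[supply forecast]
An online algorithm has a \emph{supply forecast} if it also learns $P(t)$ for all $t\in I_j$ when EV $j$ arrives.
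\end{definition}

A supply forecast is the information used by the online linear program that serves as a benchmark in~\cite{sLLF}. It includes no prediction of arrivals.

\subsection{Supply-Weighted Laxity Algorithm}\label{SS:alg}

We first round each $P(t)$ up to an integer power of two. This preserves offline feasibility and costs a factor of two in power. In this subsection and in the proof of Theorem~\ref{thm:upper}, $P$ is the rounded supply. Its distinct values $P_k$ are the \emph{levels}, and $U_k=\{t:P(t)=P_k\}$. The algorithm uses an upper bound $N$ on the number of levels, for example $N=\lceil\log_2\Delta\rceil+1$. Its parameters are
\begin{equation}\label{eq:constants}
\eta=\frac1{24N^3},\quad C=\frac{2N}{\eta},\quad K=8NC,\quad B=2^{\lceil\log_2(3CK/\eta)\rceil},\quad H=\frac{3BK}{\eta},\quad \Theta=6C^2H .
\end{equation}
Each of $1/\eta,C,K,B,H,\Theta$ is bounded by a polynomial in $N$.

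When an EV arrives, steps 1--3 below divide its demand among the levels. Step 4 sets the actual rates.

\subsubsection{Weighted laxity}

\begin{definition}[weighted laxity]
The \emph{weighted laxity} of EV $j$ is
\begin{equation}\label{eq:M}
M_j=\min\Big\{\sum_{t\in I_j}P(t)y(t)\ :\ y:I_j\to[0,1],\ y(I_j)\ge\ell_j\Big\}.
\end{equation}
Its \emph{reserve} is $w_j=M_j/(6N)$.
\end{definition}

Thus $M_j$ is the energy supplied during the poorest $\ell_j$ time units of the stay. Level $k$ is \emph{major} for $j$ if $P(I_j\cap U_k)>4NM_j$, and \emph{minor} otherwise. Let $R_j$ be the union of the sets $I_j\cap U_k$ over the minor levels. Then $P(R_j)\le4N^2M_j$, that is,
\begin{equation}\label{eq:reserve}
\eta P(R_j)\le w_j .
\end{equation}
Step 3 will specify a set of \emph{excluded} slots satisfying
\begin{equation}\label{eq:excluded}
E_j\subseteq R_j,\qquad P(E_j)\le2\eta P(R_j).
\end{equation}
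The EV gives up these slots, and it gives up its reserve on each level. With $Y_{j,k}=(I_j\cap U_k)\setminus E_j$, its \emph{reduced peak rates} are
\begin{equation}\label{eq:caps}
c_j(t)=\br_j\Big[1-\frac{w_j}{P(Y_{j,k})}\Big]^+\quad\text{for }t\in Y_{j,k},
\end{equation}
and $c_j(t)=0$ for $t\notin I_j\setminus E_j$.

\subsubsection{Division of the demand}

From each major level $k$, the EV requests $e_{j,k}=c_j(U_k)$. The remaining demand $e'_j=[e_j-c_j(I_j\setminus R_j)]^+$ is placed by valley filling. For a set $\Omega$ of slots and a load $L$, define
\[
\Psi(\Omega,L)=\sum_{t\in\Omega}P(t)\exp\Big(\frac{L(t)}{6P(t)}\Big).
\]
Step 3 assigns the EV to a \emph{pool}. Let $L$ be the sum of the plans of the earlier EVs in that pool. The \emph{plan} $x_j$ minimizes $\Psi(R_j,L+x)$ over
\begin{equation}\label{eq:X}
X_j=\{x:\ 0\le x\le c_j,\ \ x=0\text{ outside }R_j,\ \ x(R_j)=e'_j\}.
\end{equation}
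This set is nonempty by Lemma~\ref{lem:robust} in the Appendix. From each minor level $k$, the EV requests $e_{j,k}=x_j(U_k)$. Hence $\sum_ke_{j,k}\ge e_j$. An EV with $R_j=\emptyset$ has $E_j=\emptyset$ and $x_j=0$, and it skips step 3.

\subsubsection{Pools and excluded slots}

A single pool would give a bound logarithmic in the total supply. We want a bound logarithmic in $N$. So we arrange that each EV competes only within a region whose supply is at most a polynomial in $N$ times its reserve.

Divide time into \emph{epochs} $[\tau_p,\tau_{p+1})$, where $\tau_0=0$ and
\[
\tau_{p+1}=\max\big(\{\tau_p+1\}\cup\{d_j:a_j<\tau_p\}\big).
\]
At time $\tau_p$, the supply of the whole epoch is known. An EV arriving in this epoch is \emph{internal} if $d_j\le\tau_{p+1}$, and \emph{crossing} otherwise.

\emph{Crossing EVs.} The stay of a crossing EV contains the slot $\tau_{p+1}$ and lies in $[\tau_p,\tau_{p+2})$. For $n\in\mathbb Z$, define $O_n\subseteq[\tau_p,\tau_{p+2})$ as follows. A slot $t$ of level $k$ belongs to $O_n$ if the slots of level $k$ between $t$ and $\tau_{p+1}$, both ends included, have total supply at most $C^n$. The sets $O_n$ increase with $n$, and $P(O_n)\le2NC^n$.

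If $C^{n-1}<P(R_j)\le C^n$, then $R_j\subseteq O_n$. The EV joins the pool labelled $(p,n)$ and excludes $E_j=R_j\cap O_{n-2}$. This set depends only on the supply during $I_j$. It satisfies \eqref{eq:excluded} because $2NC^{n-2}=\eta C^{n-1}$.

\emph{Internal EVs.} Fix an epoch. A \emph{range} is a pair $(I,R)$, where $I$ is an interval in the epoch and $R\ne\emptyset$ is a union of some of the sets $I\cap U_k$. For an internal EV, $(I_j,R_j)$ is a range. The following sets are computed at the start of the epoch from the supply alone.

\begin{lemma}[layers]\label{lem:layers}
There are sets $S_0\supseteq S_1\supseteq\cdots$, eventually empty, such that $S_0$ is the epoch and the following holds with $S_{-1}=S_0$. Define the \emph{class} of a range $(I,R)$ as the largest $g\ge0$ with $P(R\cap S_g)\ge\eta P(R)$. Then every range of class $g$ satisfies
\begin{equation}\label{eq:class}
R\subseteq S_{g-1},\qquad P(R\cap S_{g+1})<\eta P(R),\qquad \eta P(R)\le P(I\cap S_g)\le KP(R).
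\end{equation}
\end{lemma}

Each class $g$ is handled separately, using the clock $h(t)=P(S_g\cap[0,t))$. The \emph{image} of a range with $I=[a,d)$ is the real interval $\hat I=[h(a),h(d)]$. By \eqref{eq:class}, its length $|\hat I|=P(I\cap S_g)$ is positive and comparable to $P(R)$.

A \emph{cell} of scale $n\in\mathbb Z$ and shift $\xi\in\{0,\frac13\}$ is a real interval $[B^n(i+\xi),B^n(i+1+\xi))$ with $i\in\mathbb Z$. Since $B^2\equiv1\pmod3$, it is partitioned by cells of scale $n-2$ with the same shift, which we call its children. The shift and the parity of the scale thus define four forests. We start each forest at a top scale that is large enough for all ranges of the epoch.

For an EV $j$ of class $g$, choose $n$ with $3|\hat I_j|<B^n\le3B|\hat I_j|$. The endpoints of the cells of scale $n$, over both shifts, are at least $B^n/3$ apart. So for one of the shifts, $\hat I_j$ lies in a single cell of scale $n$. This is the EV's cell $Q_j$, with shift $0$ preferred.

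For a cell $Q$, let $\Omega_Q$ be the union of the sets $R$ over all ranges of class $g$ with $\hat I\subseteq Q$. Let $Q'_j$ be the child of $Q_j$ that contains $h(a_j)$. The EV excludes
\begin{equation}\label{eq:E}
E_j=R_j\cap\big(S_{g+1}\cup\Omega_{Q'_j}\big).
\end{equation}
Lemma~\ref{lem:cells} verifies \eqref{eq:excluded}. Excluding $S_{g+1}$ leaves at most two classes in each slot. Excluding $\Omega_{Q'_j}$ keeps the EV away from smaller cells that have already begun.

Pools are attached to cells, separately for each epoch, class, and forest. EV $j$ joins the pool of $Q_j$. A cell $Q$ receives its pool when the first EV $j$ with $Q_j\subseteq Q$ arrives, with larger cells treated first. A top cell \emph{opens} a new pool. For any other cell $Q$, let $L_Q^\uparrow$ be the sum of the plans made so far by EVs that are in the pool of its parent and whose cells strictly contain $Q$. The cell opens a new pool if
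\begin{equation}\label{eq:open}
\Psi(\Omega_Q,L^\uparrow_Q)>\Theta|Q| ,
\end{equation}
and otherwise it inherits the pool of its parent.

\subsubsection{Charging within a level}

The slots of $U_k$, taken in order, form a station with constant supply $P_k$. At this station EV $j$ has stay $I_j\cap U_k$, demand $e_{j,k}$, and peak rate $\br_j$. EVs with $e_{j,k}=0$ are omitted. We describe the rule for an arbitrary instance that is offline feasible with a given constant supply $\bar P$. Put
\[
m=24\bar P,\qquad \rho_j=\min\Big(\br_j,\frac{2e_j}{|I_j|}\Big),\qquad b_j=\frac13\Big(|I_j|-\frac{e_j}{\rho_j}\Big).
\]
For $\theta\in\mathbb R$, define
\begin{align*}
f_j(A)&=\sum_{i\ge j}\rho_i\big[|A\cap I_i|-b_i\big]^+, &
V_j(\theta,t)&=\max_{A\subseteq[0,t)}\big(f_j(A)-\theta|A|\big),\\
D_j(\theta,t)&=V_j(\theta,t+1)-V_j(\theta,t), &
F_j(t)&=\frac1m\int_{-m}^{m}\min\big(D_j(\theta,t),m\big)\,d\theta .
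\end{align*}
Here $V_j$ measures how far EV $j$ and its successors have overloaded a station of capacity $\theta$, if each EV $i$ may pause for only $b_i$ time units. In slot $t\in I_j$, EV $j$ is offered the rate
\begin{equation}\label{eq:rule}
r_j(t)=F_j(t)-F_{j+1}(t).
\end{equation}
EVs arriving after slot $t$ do not affect these quantities, so the rule is online.

\begin{proposition}\label{prop:constant}
If the instance is offline feasible with constant supply $\bar P$, then the rates \eqref{eq:rule} satisfy $0\le r_j(t)\le\br_j$, $\sum_jr_j(t)\le48\bar P$, and $r_j(I_j)\ge e_j$.
\end{proposition}

On level $k$ we use this rule with $\bar P=\Gamma P_k$, where
\begin{equation}\label{eq:Gamma}
s=\ln(2\Theta H),\qquad \Gamma=8\big(1+\lceil\log_2(12N^2)\rceil\big)+24(s+1)+8(12s+13).
\end{equation}
By \eqref{eq:constants}, $\Gamma=O(\log(2N))$. Algorithm~\ref{alg:swl} collects the steps.

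\begin{algorithm}[htbp]
\caption{supply-weighted laxity (SWL)}\label{alg:swl}
\begin{algorithmic}
\FOR{$t\in\hT$}
\STATE if an epoch starts at $t$, compute its layers
\FOR{each EV $j$ arriving at $t$, in order}
\STATE compute $M_j$ and $R_j$, and find its pool and excluded slots
\STATE compute its plan $x_j$ and its requests $e_{j,k}$
\ENDFOR
\STATE offer the rates \eqref{eq:rule} of the level that contains $t$
\STATE each EV accepts its offer, up to its remaining demand
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}\label{S:analysis}

We use the two kinds of resource augmentation defined in~\cite{sLLF}, and we call $1+\epsilon$ the \emph{augmentation factor}.

\subsection{Power Augmentation}

\begin{definition}[$\epsilon$-power feasibility]
An online algorithm is \emph{$\epsilon$-power feasible} if, on every offline feasible instance, its rates satisfy \eqref{eq:model} with $P$ replaced by $(1+\epsilon)P$.
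\end{definition}

\begin{theorem}\label{thm:upper}
With a supply forecast, the SWL algorithm is $\epsilon$-power feasible with
\[
1+\epsilon=O(\log\log(4\Delta)).
\]
More generally, if the supply is known to take at most $N$ values after rounding up to powers of two, then $1+\epsilon=96\Gamma=O(\log(2N))$ suffices, whatever $\Delta$ is. The implied constants are absolute.
\end{theorem}

The proof, in Appendix~\ref{A:upper}, shows that the requests made to level $k$ are offline feasible with supply $\Gamma P_k$.

The theorem tolerates forecast errors. Suppose the algorithm is shown a fixed profile $\tilde P$ with $P\le\tilde P\le\kappa P$ in place of $P$, where $\kappa$ is known. The instance is offline feasible for $\tilde P$, so the factor $O(\kappa\log\log(4\kappa\Delta))$ suffices.

The theorem also applies to preemptive scheduling with migration when the number $P(t)$ of identical machines varies and is forecast. Take $\br_j=1$, and realize the rates within each slot by the wrap-around rule~\cite{McNaughton}.

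\subsection{Power+Rate Augmentation}

\begin{definition}[$\epsilon$-power+rate feasibility]
An online algorithm is \emph{$\epsilon$-power+rate feasible} if, on every offline feasible instance, its rates satisfy \eqref{eq:model} with $P$ replaced by $(1+\epsilon)P$ and each $\br_j$ replaced by $(1+\epsilon)\br_j$.
\end{definition}

An $\epsilon$-power feasible algorithm is also $\epsilon$-power+rate feasible. The next result, proved in Appendix~\ref{A:lower}, shows that the higher peak rates help very little once a forecast is available.

\begin{theorem}\label{thm:lower}
Let $\gamma\ge1$ be an integer and $N_\gamma=(4\gamma)^{4\gamma+1}+4\gamma+1$. There is a supply profile with at most $N_\gamma$ distinct values and with ratio at most $(4\gamma+1)^{N_\gamma}$ on which no online algorithm is $\epsilon$-power+rate feasible with $1+\epsilon\le\gamma$. This holds even if the algorithm knows the whole profile from the start.
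\end{theorem}

For this profile, both $\log N_\gamma$ and $\log\log\Delta$ are $O(\gamma\log(2\gamma))$. The two theorems therefore give the following.

\begin{corollary}\label{cor:main}
With a supply forecast, and for either kind of augmentation, the best augmentation factor for supplies of ratio at most $\Delta$ is
\[
\Omega\Big(\frac{\log\log\Delta}{\log\log\log\Delta}\Big)\quad\text{and}\quad O(\log\log\Delta)\qquad\text{as }\Delta\to\infty .
\]
For supplies with at most $N$ distinct values, it is $\Omega(\log N/\log\log N)$ and $O(\log N)$ as $N\to\infty$.
\end{corollary}

\section{Performance Comparison}\label{S:comparison}

Two short constructions, given in Appendix~\ref{A:blind}, show that no algorithm without a forecast comes close to Theorem~\ref{thm:upper}. We have not tried to optimize them.

\begin{proposition}\label{prop:blind}
Without a supply forecast, every $\epsilon$-power feasible online algorithm has $1+\epsilon=\Omega(\Delta^{1/3})$, and every $\epsilon$-power+rate feasible online algorithm has $1+\epsilon=\Omega(\log\Delta/\log\log\Delta)$.
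\end{proposition}

Table~\ref{tab:compare} places these bounds beside those stated for sLLF in~\cite{sLLF}. The SWL algorithm uses more information than sLLF does. In return, the dependence on $\Delta$ under power augmentation falls from polynomial to doubly logarithmic.

\begin{table}[htbp]
\centering
\caption{bounds on the augmentation factor}\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
\hline
forecast & augmentation & lower bound & upper bound\\
\hline
no & power & $\Omega(\Delta^{1/3})$ & $\Delta$ times a term that depends on demands and arrival gaps~\cite{sLLF}\\
no & power+rate & $\Omega(\log\Delta/\log\log\Delta)$ & $O(\Delta)$~\cite{sLLF}\\
yes & either & $\Omega(\log\log\Delta/\log\log\log\Delta)$ & $O(\log\log\Delta)$\\
\hline
\end{tabular}
\end{table}

This comparison concerns worst-case growth only. The constant in Theorem~\ref{thm:upper} is far too large for sizing a real station. We report no experiments, and we make no claim about running time or about the smoothness of the rates.

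\section{Conclusion}

We studied online EV charging under one time-varying power limit that is known over the stay of each EV present. In this setting, ignorance of future arrivals costs a factor of $(\log\log\Delta)^{1-o(1)}$ in power, and raising the peak rates does not change that estimate.

A gap of $O(\log\log\log\Delta)$ between the two bounds remains open. The SWL algorithm fixes an EV's requests on arrival, whereas the lower bound also holds for algorithms that revise their plans. Revising the requests is therefore a natural way to try to close the gap.

\appendix

\subsection{Proof of Proposition~\ref{prop:constant}}

\emph{The reduced laxities are affordable.} By definition, $3b_j=\min(\ell_j,|I_j|/2)$. Also $\rho_j\le2\bar P\le m$, since $e_j\le\bar P|I_j|$. We claim that
\begin{equation}\label{eq:f}
f_1(A)\le m|A|\qquad\text{for all }A .
\end{equation}
Lemma~\ref{lem:spread}, with $\mu=1$ and $\sigma=6\cdot\mathbf 1_A$, gives $y:\hT\to[0,1]$ with $y(\hT)\le12|A|$. Consider an EV with $u=|A\cap I_j|>b_j$.
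\begin{itemize}
\item If $6u\ge|I_j|$, then $y(I_j)=|I_j|$. So $\br_j(y(I_j)-\ell_j)=e_j\ge\rho_ju/2$.
\item If $6u<|I_j|$, then $3b_j<|I_j|/2$, and hence $\ell_j=3b_j<3u$. Since $y(I_j)\ge6u$, we get $\br_j(y(I_j)-\ell_j)\ge3\rho_ju$.
\end{itemize}
Lemma~\ref{lem:cut}(b) now gives $f_1(A)\le2\bar Py(\hT)\le m|A|$.

It follows that $V_j(\theta,t)=D_j(\theta,t)=0$ for $\theta\ge m$. Moreover, $D_j(\theta,t)\ge[-\theta]^+$ for every $\theta$, because we may either keep a maximizing set or add slot $t$ to it.

\emph{The total rate.} Let $f$ be a supermodular set function and $f'$ a nondecreasing one. Let $A$ maximize $f$ over the subsets of $[0,t+1)$, and let $A'$ maximize $f+f'$ over the subsets of $[0,t)$. Then
\[
(f+f')(A\cup A')+f(A\cap A')\ge f(A)+(f+f')(A').
\]
So when slot $t$ becomes available, the maximum of $f+f'$ increases by at least as much as the maximum of $f$.

Each term of $f_j$ is a nondecreasing convex function of $|A\cap I_i|$. It is therefore nondecreasing and supermodular in $A$. Taking for $f'$ either one such term or a positive multiple of $|A|$, we obtain
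\begin{equation}\label{eq:mono}
D_j\ge D_{j+1},\qquad D_j(\theta,t)\text{ is nonincreasing in }\theta .
\end{equation}
Hence all differences $F_j(t)-F_{j+1}(t)$ are nonnegative, and their sum is at most $F_1(t)\le2m=48\bar P$.

\emph{The energy of one EV.} Fix $j$ and write $\rho=\rho_j$ and $b=b_j$. For $a_j\le t\le d_j$, let
\[
W(\theta,t)=\max_{A\subseteq[a_j,t)}\big(f_{j+1}(A)-\theta|A|\big),\qquad
G(\theta,t)=\big[W(\theta,t)-W(\theta-\rho,t)+\rho b\big]^+ .
\]
Slots before $a_j$ affect neither $f_j$ nor $f_{j+1}$, and $[a_j,t)\subseteq I_j$. Therefore
\begin{align*}
V_{j+1}(\theta,t)-a_j[-\theta]^+&=W(\theta,t),\\
V_j(\theta,t)-a_j[-\theta]^+&=\max\big(W(\theta,t),\,W(\theta-\rho,t)-\rho b\big)=W(\theta-\rho,t)-\rho b+G(\theta,t).
\end{align*}
We have $0\le G\le\rho b$, because $W$ is nonincreasing in $\theta$. By \eqref{eq:mono}, $G$ is nonincreasing in $t$. For $t\in I_j$, taking increments gives
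\[
D_{j+1}(\theta-\rho,t)-D_j(\theta,t)=G(\theta,t)-G(\theta,t+1)\ge0 .
\]
Consequently,
\[
0\le\min\big(D_{j+1}(\theta-\rho,t),m\big)-\min\big(D_j(\theta,t),m\big)\le G(\theta,t)-G(\theta,t+1).
\]
Integrate over $\theta\in[-m,m+\rho]$. Recall that each $\min(D_i,m)$ equals $m$ to the left of $-m$ and vanishes to the right of $m$. So the first minimum integrates to $m\rho+mF_{j+1}(t)$, and the second to $mF_j(t)$. Thus
\[
0\le m\big(\rho-r_j(t)\big)\le\int_{-m}^{m+\rho}\big(G(\theta,t)-G(\theta,t+1)\big)\,d\theta .
\]
In particular, $r_j(t)\le\rho\le\br_j$. When we sum over $t\in I_j$, the right side telescopes to at most $(2m+\rho)\rho b\le3m\rho b$. Hence $r_j(I_j)\ge\rho(|I_j|-3b)=e_j$. \qed

\subsection{Proof of Lemma~\ref{lem:layers}}

We start with a covering bound. Let $S$ be a set of slots, and suppose that each range in a family satisfies $P(R)\le\alpha P(I\cap S)$. Then, with unions taken over the family,
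\begin{equation}\label{eq:cover}
P\Big(\bigcup R\Big)\le2N\alpha\,P\Big(S\cap\bigcup I\Big).
\end{equation}
To see this, fix a level $k$ and consider the ranges with $R\cap U_k\ne\emptyset$. For these, $R\cap U_k=I\cap U_k$. Choose a subfamily whose intervals have the same union and cover each slot at most twice. Its sets $R$ cover $U_k\cap\bigcup R$, and their supplies sum to at most $2\alpha P(S\cap\bigcup I)$. Summing over $k$ gives \eqref{eq:cover}.

Keep $S_0$ equal to the epoch, and start with $S_g=\emptyset$ for $g\ge1$. Repeatedly, and simultaneously for all $g\ge1$, replace $S_g$ by the union of the sets $R$ over the ranges with
\begin{equation}\label{eq:iterate}
P(R\cap S_{g+1})\ge\eta P(R)\qquad\text{or}\qquad P(I\cap S_{g-1})>KP(R).
\end{equation}
This operation is monotone under inclusion, so the sets only grow. Put $q=1/(2C)$. The bounds $P(S_g)\le q^gP(S_0)$ are preserved, since by \eqref{eq:cover} the new $S_g$ has supply at most
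\[
\Big(Cq^{g+1}+\frac{2N}{K}q^{g-1}\Big)P(S_0)=q^gP(S_0).
\]
Every slot has positive supply. So only finitely many $S_g$ ever become nonempty, and the iteration reaches a fixed point.

At the fixed point, the first condition in \eqref{eq:iterate}, applied to ranges with a single slot, shows that the sets are nested. Let $(I,R)$ have class $g$. The definition of the class gives $P(R\cap S_{g+1})<\eta P(R)\le P(I\cap S_g)$. The inclusion $R\subseteq S_{g-1}$ is trivial for $g\le1$, and it follows from the first condition for $g\ge2$. Finally, $R\not\subseteq S_{g+1}$, so the second condition fails at index $g+1$. This means $P(I\cap S_g)\le KP(R)$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{A:upper}

We first check that the algorithm is well defined, and then verify the cut condition on each level.

\begin{lemma}[cells]\label{lem:cells}
Fix an epoch, a class $g$, and a forest.
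\begin{enumerate}
\item[(a)] $P(\Omega_Q)\le C|Q|$. Disjoint cells have disjoint sets $\Omega_Q$, and $Q'\subseteq Q$ implies $\Omega_{Q'}\subseteq\Omega_Q$.
\item[(b)] The excluded set \eqref{eq:E} satisfies \eqref{eq:excluded}.
\item[(c)] If $Q_i\supsetneq Q\supseteq Q_j$ and $R_i\setminus E_i$ meets $\Omega_Q$, then $a_i<a_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\hat I\subseteq Q$ and $t\in I$, then $[h(t),h(t+1)]\subseteq Q$. So the union of these intervals $I$ meets $S_g$ in a set of supply at most $|Q|$. Apply \eqref{eq:cover} with $S=S_g$ and $\alpha=1/\eta$. Also, $t\in\Omega_Q$ implies $h(t)\in Q$, which gives disjointness. The inclusion is immediate.

(b) We have $|Q'_j|=|Q_j|/B^2\le3|\hat I_j|/B\le3KP(R_j)/B$. By (a) and the choice of $B$, $P(\Omega_{Q'_j})\le\eta P(R_j)$. Add the bound on $P(R_j\cap S_{g+1})$ from \eqref{eq:class}.

(c) Take $t\in(R_i\setminus E_i)\cap\Omega_Q$. Then $h(a_i)\le h(t)$ and $h(t)\in Q$. If $h(a_i)$ were in $Q$, we would have $Q\subseteq Q'_i$, and hence $t\in E_i$. So $h(a_i)$ lies to the left of $Q$. Since $h(a_j)\in Q$ and $h$ is nondecreasing, $a_i<a_j$.
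\end{proof}

The next lemma is the reason for weighting laxity by supply.

\begin{lemma}[robustness]\label{lem:robust}
There are $x_j^*\in X_j$ with $\sum_jx^*_j\le3P$.
\end{lemma}

\begin{proof}
We first show that all demands $e_j$ can be met with peak rates $c_j$ and supply $3P$. Put $\delta_j=1-c_j/\br_j$ on $I_j$. By \eqref{eq:reserve}, \eqref{eq:excluded}, and \eqref{eq:caps}, every level $k$ satisfies
\begin{equation}\label{eq:delta}
P_k\,\delta_j(I_j\cap U_k)\le P(E_j)+w_j\le3w_j=\frac{M_j}{2N}.
\end{equation}
Fix $A\subseteq\hT$. We have
\begin{equation}\label{eq:deficit}
e_j-c_j(\hT\setminus A)=\br_j\big(|A\cap I_j|+\delta_j(I_j\setminus A)-\ell_j\big).
\end{equation}
Suppose this quantity is positive. Then the function equal to $1$ on $A\cap I_j$ and to $\delta_j$ on $I_j\setminus A$ is admissible in \eqref{eq:M}. Summing \eqref{eq:delta} over the levels gives $P(A\cap I_j)\ge M_j/2$.

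For each $k$, let $z_k$ be given by Lemma~\ref{lem:spread} with $\mu=P\mathbf 1_{U_k\setminus A}$ and $\sigma=P\mathbf 1_A/N$. The function $y=\mathbf 1_A+\sum_kz_k/P_k$ takes values in $[0,1]$, and $\sum_tP(t)y(t)\le3P(A)$. For an EV with \eqref{eq:deficit} positive,
\[
z_k(I_j)\ge\min\Big(P\big((I_j\cap U_k)\setminus A\big),\frac{M_j}{2N}\Big)\ge P_k\,\delta_j\big((I_j\cap U_k)\setminus A\big).
\]
So \eqref{eq:deficit} is at most $\br_j(y(I_j)-\ell_j)$. By Lemma~\ref{lem:cut}(b), the positive parts of \eqref{eq:deficit} sum to at most $3P(A)$. Lemma~\ref{lem:cut}(a) gives the required schedule.

In this schedule, EV $j$ receives at least $e'_j$ on $R_j$. Restrict its rates to $R_j$ and scale them down to obtain $x_j^*$.
\end{proof}

\begin{lemma}[valley filling]\label{lem:valley}
Let $J$ be a set of EVs in one pool, with $R_j\subseteq\Omega$ for all $j\in J$. Suppose that every other EV in the pool whose plan is nonzero on $\Omega$ precedes all of $J$. Let $L_0$ be the sum of the plans of these other EVs. Then
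\[
\Psi\Big(\Omega,L_0+\sum_{j\in J}x_j\Big)\le2\Psi(\Omega,L_0).
\]
\end{lemma}

\begin{proof}
On $\Omega$, let $L_j$ be the load of the pool just after $j\in J$ makes its plan, and let $L=L_0+\sum_{j\in J}x_j$. The gradient of $\Psi(\Omega,\cdot)$ at $L_j$ is $\pi_j=\frac16\exp(L_j/(6P))$. It is at most $\pi=\frac16\exp(L/(6P))$. Convexity and the first-order optimality condition for $x_j$ give
\[
\Psi(\Omega,L_j)-\Psi(\Omega,L_j-x_j)\le\sum_{t\in\Omega}\pi_j(t)x_j(t)\le\sum_{t\in\Omega}\pi_j(t)x^*_j(t)\le\sum_{t\in\Omega}\pi(t)x_j^*(t).
\]
Sum over $J$ and use $\sum_jx_j^*\le3P$. This gives $\Psi(\Omega,L)-\Psi(\Omega,L_0)\le\frac12\Psi(\Omega,L)$.
\end{proof}

Since $u\le s+\exp(u-s)$ for all real $u$, every load $L$ and every $A'\subseteq\Omega$ satisfy
\begin{equation}\label{eq:tail}
L(A')\le6sP(A')+6\exp(-s)\,\Psi(\Omega,L).
\end{equation}

Now fix a level $k$ and a set $A\subseteq U_k$. Call EV $j$ \emph{exposed} if
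\begin{equation}\label{eq:exposed}
P(A\cap Y_{j,k})>w_j .
\end{equation}
As we show at the end, only exposed EVs contribute to the cut condition for $A$. The next three lemmas bound their contributions.

\begin{lemma}[major levels]\label{lem:major}
The exposed EVs for which $k$ is major satisfy
\[
\sum_j\br_j|A\cap I_j|\le8\big(1+\lceil\log_2(12N^2)\rceil\big)P(A).
\]
\end{lemma}

\begin{proof}
Group these EVs by the least $\lambda\in\{1,2,4,\dots\}$ with $\lambda P(A\cap I_j)\ge2NM_j$. By \eqref{eq:exposed}, there are at most $1+\lceil\log_2(12N^2)\rceil$ groups.

Fix a group. Let $z_k$ be given by Lemma~\ref{lem:spread} with $\mu=P\mathbf 1_{U_k}$ and $\sigma=\lambda P\mathbf 1_A$. For each other level $k'$, let $z_{k'}$ be given by the same lemma with $\mu=P\mathbf 1_{U_{k'}}$ and $\sigma=\lambda P\mathbf 1_A/N$. Let $y$ be the sum of all these functions divided by $P$. Then $0\le y\le1$ and $\sum_tP(t)y(t)\le4\lambda P(A)$.

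Take $j$ in the group and put $v=\lambda P(A\cap I_j)\ge2NM_j$. We have $v\le P(I_j\cap U_k)$. This is clear if $\lambda=1$. If $\lambda>1$, it holds because $v<4NM_j$ and $k$ is major. Hence $z_k(I_j)\ge v$.

Let $y_j$ attain the minimum in \eqref{eq:M}. For $k'\ne k$,
\[
z_{k'}(I_j)\ge\min\big(P(I_j\cap U_{k'}),M_j\big)\ge P_{k'}\,y_j(I_j\cap U_{k'}).
\]
Also $y_j(I_j\cap U_k)\le M_j/P_k$. Therefore
\[
y(I_j)-\ell_j\ge\frac{v-M_j}{P_k}\ge\frac{v}{2P_k}=\frac\lambda2|A\cap I_j| .
\]
By Lemma~\ref{lem:cut}(b), the group contributes at most $8P(A)$.
\end{proof}

\begin{lemma}[crossing EVs]\label{lem:crossing}
The exposed crossing EVs for which $k$ is minor satisfy $\sum_jx_j(A)\le24(s+1)P(A)$.
\end{lemma}

\begin{proof}
Consider a pool $(p,n)$ that contains such an EV $j$. The sum $L$ of its plans is supported on $Z=O_n\setminus O_{n-2}$. Since $Y_{j,k}\subseteq Z$, \eqref{eq:exposed} and \eqref{eq:reserve} give $P(A\cap Z)>\eta C^{n-1}$. By Lemma~\ref{lem:valley},
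\[
\Psi(O_n,L)\le2P(O_n)\le4NC^n\le2C^2P(A\cap Z).
\]
As $\exp(s)\ge2C^2$, \eqref{eq:tail} gives $L(A)\le6(s+1)P(A\cap Z)$. A slot lies in $Z$ for at most two values of $p$, and for at most two values of $n$ with each $p$. Sum over the pools.
\end{proof}

\begin{lemma}[internal EVs]\label{lem:internal}
The exposed internal EVs for which $k$ is minor satisfy $\sum_jx_j(A)\le8(12s+13)P(A)$.
\end{lemma}

\begin{proof}
Fix an epoch, a class $g$, and a forest. By \eqref{eq:class} and \eqref{eq:E}, their EVs have $R_j\setminus E_j\subseteq S_{g-1}\setminus S_{g+1}$. Put $A_g=A\cap(S_{g-1}\setminus S_{g+1})$. A slot belongs to one epoch and to at most two of its sets $S_{g-1}\setminus S_{g+1}$, and there are four forests. So it is enough to bound the contribution of the EVs under consideration by $(12s+13)P(A_g)$. We consider only the finitely many cells that receive a pool.

\emph{The load in a cell.} Let $L_Q$ be the sum of the plans of the EVs that are in the pool of $Q$ and whose cells are contained in $Q$. Any other EV of this pool whose plan is nonzero on $\Omega_Q$ has a cell strictly containing $Q$, by Lemma~\ref{lem:cells}(a). By Lemma~\ref{lem:cells}(c), it arrives before every EV whose cell is contained in $Q$. So Lemma~\ref{lem:valley} applies on $\Omega_Q$.

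If $Q$ opens its pool, then $L_0=0$ and $\Psi(\Omega_Q,0)\le C|Q|$. Otherwise $L_0=L^\uparrow_Q$ on $\Omega_Q$, and \eqref{eq:open} fails. Therefore
\begin{equation}\label{eq:cellload}
\Psi(\Omega_Q,L_Q)\le2C|Q|\ \text{ if $Q$ opens a pool},\qquad \Psi(\Omega_Q,L_Q)\le2\Theta|Q|\ \text{ in all cases}.
\end{equation}

\emph{New pools are rare.} Suppose $Q$ opens a pool. Let $Q'$ run over the maximal cells strictly inside $Q$ that open a pool. The parent of each $Q'$ has the pool of $Q$, so $L^\uparrow_{Q'}\le L_Q$. The sets $\Omega_{Q'}$ are disjoint subsets of $\Omega_Q$. By \eqref{eq:open} and \eqref{eq:cellload},
\begin{equation}\label{eq:rare}
\Theta\sum_{Q'}|Q'|\le\Psi(\Omega_Q,L_Q)\le2C|Q| .
\end{equation}

\emph{Only two generations of pools matter.} If $j$ is exposed and $k$ is minor for it, then $A\cap Y_{j,k}\subseteq A_g\cap\Omega_{Q_j}$. By \eqref{eq:class}, \eqref{eq:reserve}, and \eqref{eq:exposed},
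\[
|Q_j|\le3BKP(R_j)\le Hw_j\le HP(A_g\cap\Omega_{Q_j}).
\]
Let $\hQ_0$ consist of the maximal cells among these $Q_j$. For $i=1,2$, let $\hQ_i$ consist of the maximal cells that open a pool and lie strictly inside a member of $\hQ_{i-1}$. Each family consists of disjoint cells. The last inequality and \eqref{eq:rare} give
\[
\sum_{Q\in\hQ_1}|Q|\le\sum_{Q\in\hQ_0}|Q|\le HP(A_g),\qquad
\sum_{Q\in\hQ_2}|Q|\le\frac{2CH}{\Theta}P(A_g)=\frac{P(A_g)}{3C}.
\]
Each EV that we must count either contributes to $L_Q$ for some $Q\in\hQ_0\cup\hQ_1$, or has its cell inside a member of $\hQ_2$.

For $i=0,1$, apply \eqref{eq:tail} to the disjoint sets $A_g\cap\Omega_Q$ with $Q\in\hQ_i$. Using \eqref{eq:cellload} and $\exp(s)=2\Theta H$, we get
\[
\sum_{Q\in\hQ_i}L_Q(A)\le6sP(A_g)+6\exp(-s)\cdot2\Theta HP(A_g)=6(s+1)P(A_g).
\]
Each remaining EV has $R_j\subseteq\Omega_Q$ for some $Q\in\hQ_2$. By Lemma~\ref{lem:robust}, the entire planned energy of these EVs is at most
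\[
3\sum_{Q\in\hQ_2}P(\Omega_Q)\le3C\sum_{Q\in\hQ_2}|Q|\le P(A_g).
\]
The three bounds add up to $(12s+13)P(A_g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In the cut condition for level $k$ and the set $A\subseteq U_k$, EV $j$ contributes
\[
\phi_j=\big[e_{j,k}-\br_j|(I_j\cap U_k)\setminus A|\big]^+ .
\]
By \eqref{eq:caps}, $e_{j,k}\le c_j(U_k)=\br_j[|Y_{j,k}|-w_j/P_k]^+$. If $\phi_j>0$, then $|Y_{j,k}|-w_j/P_k>|Y_{j,k}\setminus A|$, so $j$ is exposed.

Moreover, $\phi_j\le\br_j|A\cap I_j|$ if $k$ is major for $j$, and $\phi_j\le x_j(A)$ if $k$ is minor. Lemmas~\ref{lem:major}--\ref{lem:internal} and \eqref{eq:Gamma} give $\sum_j\phi_j\le\Gamma P(A)$. By Lemma~\ref{lem:cut}(a), the requests to level $k$ are offline feasible with constant supply $\Gamma P_k$.

Each request is fixed when its EV arrives, so Proposition~\ref{prop:constant} applies on every level. The offers respect the peak rates and sum to at most $48\Gamma P(t)$ in slot $t$. EV $j$ is offered at least $\sum_ke_{j,k}\ge e_j$ during its stay. Offers do not depend on what was accepted earlier, so the EV receives exactly $e_j$.

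The rounded supply is less than twice the true supply, so the factor $96\Gamma=O(\log(2N))$ suffices. Taking $N=\lceil\log_2\Delta\rceil+1$ gives the bound in terms of $\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{A:lower}

The notation in this proof is local. Put $k=4\gamma$, $b=k+1$, $n=k^b$, and $W=b^{n-1}$.

\emph{The supply.} The horizon begins with $b$ \emph{rounds}. Round $h\in\{1,\dots,b\}$ has $W$ slots, each with supply $nk^{-h}/W$. Then come $n$ \emph{blocks}. Block $i\in\{1,\dots,n\}$ has $b^{i-1}$ slots, each with supply $b^{1-i}$. All values lie in $[1/W,1]$, and there are at most $n+b=N_\gamma$ of them. The profile does not depend on the algorithm.

\emph{The arrivals.} An EV of \emph{type} $i$ has demand $1$ and peak rate $b^{1-i}$, and it departs at the end of block $i$. Let $J_0=\{1,\dots,n\}$. We construct sets $J_0\supset J_1\supset\dots\supset J_b$ of types with $|J_h|=nk^{-h}$.

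At the start of round $h$, one EV of each type in $J_{h-1}$ arrives. During this round the algorithm delivers at most $\gamma nk^{-h}=|J_{h-1}|/4$ units of energy. So at least half of the types in $J_{h-1}$ receive at most $1/2$ in this round, summed over all EVs of the type. Let $J_h$ consist of $nk^{-h}$ such types.

\emph{The instance is offline feasible.} Consider an EV of type $i$ that arrives in round $h$. If $i\in J_h$, charge it at rate $1/W\le b^{1-i}$ throughout round $h$. These EVs use exactly the supply of that round. If $i\notin J_h$, charge it at its peak rate throughout block $i$. A type is eliminated at most once, so each block serves at most one EV.

\emph{The algorithm fails.} The set $J_b$ contains a single type $i$, and $b$ EVs of this type have arrived. Together they receive at most $b/2$ during the rounds. During blocks $1,\dots,i-1$, the augmented peak rate allows each of them at most
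\[
\gamma b^{1-i}\,\frac{b^{i-1}-1}{b-1}<\frac14 .
\]
During block $i$, the augmented supply allows them at most $\gamma<b/4$ in total. They therefore receive less than their total demand $b$. \qed

\subsection{Proof of Proposition~\ref{prop:blind}}\label{A:blind}

Let $\gamma=\lceil1+\epsilon\rceil$. In each construction, the bounds on the supply are fixed before the algorithm acts.

\emph{Power augmentation.} Put $n=2\gamma$. At time $0$, EVs $1,\dots,n$ arrive. EV $i$ has peak rate $1$, departure time $d_i=1+in$, and demand $e_i=d_i-i$. Let $P(0)=1$. Some EV $i$ receives at most $\gamma/n=1/2$ in slot $0$. Set the supply to $1/(2n^2)$ in the last $i$ slots of its stay, and to $n$ in all other slots after slot $0$. This EV receives at most
\[
\frac12+(d_i-1-i)+\frac{\gamma i}{2n^2}<e_i .
\]
Offline, give slot $0$ to EV $i$ and leave the $i$ slots of low supply unused. The EVs $j<i$ leave before those slots and lose only slot $0$. The EVs $j>i$ lose $i+1\le j$ slots. Since EV $j$ has laxity $j$, the instance is feasible. Its supply ratio is at most $2n^3=16\gamma^3$. An $\epsilon$-power feasible algorithm must therefore have $16\gamma^3>\Delta$.

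\emph{Power+rate augmentation.} Put $n=4\gamma$, $b=n+1$, and $W=b^{n-1}$. Start with one round of $W$ slots with supply $1/W$. Follow it by $n$ blocks, with blocks and types defined as in Appendix~\ref{A:lower}. One EV of each type arrives at time $0$. Some type $i$ receives at most $1/4$ during the round. Now lower the supply in block $i$ to $b^{-n}$. This EV receives less than $1/4$ in the earlier blocks and at most $\gamma/b<1/4$ in block $i$, so its demand is not met.

Offline, it is charged during the round, and every other EV is charged in its own block. The supply ratio is at most $b^n$. An $\epsilon$-power+rate feasible algorithm must therefore have $(4\gamma+1)^{4\gamma}>\Delta$. \qed

\end{document}
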